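# Non-Projected Confidence Intervals on Adaptively Collected Data and Their Cost in Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Square-root importance weights give a valid joint confidence ellipsoid for a model fitted to contextual bandit data. An interval for one coefficient is obtained by projecting the ellipsoid, which multiplies the usual width by order $\sqrt d$ when there are $d$ covariates. We ask how much regret an algorithm must accept for the projection to be dropped. We answer this for the average treatment effect in a two-action Gaussian linear model observed for $T$ rounds.

Without weights, an interval of $z$ standard errors requires regret of order $d\sqrt T/z$ under every algorithm, and this order is attained. The minimax regret has order $\sqrt{dT}$, so ordinary intervals cost a factor $\sqrt d$. The cause is an explicit bias that is the same for all algorithms that learn, even though their designs are stable. Square-root weights reduce this bias, but after Thompson sampling the weighted interval still needs order $\sqrt d$ standard errors. However, the weights allow a different algorithm to escape the trade-off. By learning only from information that the weighted estimator leaves unused, it attains minimax regret and makes every non-projected confidence region exact.

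## 1 Introduction

Contextual bandit algorithms let a mobile health study or an online platform tailor treatments to users while the experiment is running. The later analysis often concerns one number, such as the average treatment effect, inside a model with many other coefficients.

Zhang, Janson and Murphy (2021) showed that M-estimators with square-root importance weights give uniformly valid confidence ellipsoids on such data. For a subset of the coefficients, their theory justifies projecting the ellipsoid. They also tried *non-projected* regions, which treat the estimator as normal with its sandwich covariance. These are shorter and covered well in simulations with two covariates, but they came without a guarantee.

The validity of a non-projected interval depends on the algorithm. It holds under uniform randomization, which learns nothing. **We ask how much regret an algorithm must accept for the projection to be unnecessary, and whether the weights change the answer.**

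The table gives the smallest order of worst-case regret compatible with a valid interval of $z$ standard errors. Here $z$ exceeds the normal quantile by a fixed margin and $z=o(\sqrt d)$. An *index algorithm* uses the context only through the current least-squares prediction of the treatment effect.

| | Index algorithms | All algorithms |
|---|---|---|
| No weights | $d\sqrt T/z$ | $d\sqrt T/z$ |
| Square-root weights | $d\sqrt T/z$ | $\sqrt{dT}$ |

Earlier work obtained a $\sqrt d$ inflation for one coefficient from specially constructed designs. The first row shows that, without weights, it occurs under *every* algorithm with minimax regret. We also show that it occurs under clipped Thompson sampling with square-root weights. The last entry comes from a new algorithm that makes use of the inefficiency of those weights.

## 2 Problem Formulation

At round $t$ the algorithm sees a context $X_t\in\mathbb R^d$, selects $A_t\in\{0,1\}$, and observes
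$$Y_t=\tilde X_t^\top\theta_{A_t}+\xi_t,\qquad \tilde X_t=(1,X_t).$$
The parameter lies in $\Theta=\{\theta:\|\theta_0\|\le1,\ \|\theta_1\|\le 1\}$. Write $\Delta=\theta_1-\theta_0=(\tau,\beta)$ with $\tau\in\mathbb R$. Contexts are centered, so $\tau$ is the average treatment effect.

Action $a$ is selected with probability $\pi_t(a,X_t)$, where $\pi_t$ is determined by the history $\mathcal H_{t-1}$. These probabilities lie in $[\varepsilon,1-\varepsilon]$, and $\operatorname{clip}$ denotes truncation to that interval. The best clipped policy is
$$\pi^*(1,x)=\varepsilon+(1-2\varepsilon)\mathbf 1\{\tilde x^\top\Delta>0\}.$$
As in Yao et al. (2021), regret is the expected shortfall in reward relative to the best clipped policy:
$$\operatorname{Reg}(\theta)=\mathbb E\sum_{t=1}^T|\pi_t(1,X_t)-\pi^*(1,X_t)|\,|\tilde X_t^\top\Delta|,\qquad \mathcal R=\sup_{\theta\in\Theta}\operatorname{Reg}(\theta).$$

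The analyst uses least squares with weights $W_t=\pi_t(A_t,X_t)^{-\gamma}$ for a fixed $\gamma\in[0,1]$. The case $\gamma=0$ is ordinary least squares. The case $\gamma=1/2$ is the estimator of Zhang et al. (2021) with a uniform stabilizing policy. Define
$$H_a=\frac1T\sum_{t:A_t=a}W_t\tilde X_t\tilde X_t^\top,\quad \Sigma_a=\frac1T\sum_{t:A_t=a}W_t^2\tilde X_t\tilde X_t^\top,\quad Z_a=\frac1T\sum_{t:A_t=a}W_t\tilde X_t\xi_t .$$
The estimator satisfies $H_a(\hat\theta_a-\theta_a)=Z_a$. With $\mathbf e=(1,0,\dots,0)$, let
$$\hat\tau=\mathbf e^\top(\hat\theta_1-\hat\theta_0),\qquad \widehat{\rm se}^2=\frac1T\sum_{a}\mathbf e^\top H_a^{-1}\Sigma_aH_a^{-1}\mathbf e,\qquad \mathcal T=\frac{\hat\tau-\tau}{\widehat{\rm se}}.$$
Set $\mathcal T=0$ if some $H_a$ is singular. We call the interval $\hat\tau\pm z\,\widehat{\rm se}$ *valid* if
$$\liminf\ \inf_{\theta\in\Theta}\mathbb P_\theta(|\mathcal T|\le z)\ge1-\alpha .$$
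The non-projected interval takes $z=z_\alpha:=\Phi^{-1}(1-\alpha/2)$. The projected interval takes $z^2=\chi^2_{2d+2,1-\alpha}$.

To describe algorithms, let $V_{a,t}=\sum_{s\le t:A_s=a}\tilde X_s\tilde X_s^\top$ and define the running ridge estimates
$$m_{a,t}=(I+V_{a,t})^{-1}\sum_{s\le t:A_s=a}\tilde X_sY_s,\qquad \hat\Delta_t=m_{1,t}-m_{0,t}.$$
An *index algorithm* has $\pi_{t+1}(1,x)=g_t(\tilde x^\top\hat\Delta_t)$ for a function $g_t$ chosen from $\mathcal H_t$. This covers clipped greedy, softmax and inverse-gap rules with any tuning schedule. *Clipped Thompson sampling* with standard normal priors has
$$\pi_{t+1}(1,x)=\operatorname{clip}\Phi\big(\tilde x^\top\hat\Delta_t/s_t(x)\big),\qquad s_t(x)^2=\tilde x^\top Q_t\tilde x,\qquad Q_t=\sum_a(I+V_{a,t})^{-1}.$$

## 3 Non-Projected Confidence Intervals

### 3.1 Intuition for the Bias

Suppose the policy converges, so that $H_a$ is close to a nonrandom matrix $\bar H_a$. With $v_a=\bar H_a^{-1}\mathbf e$,
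$$\mathbf e^\top(\hat\theta_a-\theta_a)=v_a^\top Z_a-v_a^\top(H_a-\bar H_a)(\hat\theta_a-\theta_a).\tag{1}$$
The first term is asymptotically normal. In fixed dimension the second is negligible.

With many covariates, the second term is an inner product of two long vectors. One reflects the algorithm's error in the direction of the decision boundary and has length about $\sqrt{d/T}/\|\beta\|$. The other is the analyst's error in the slopes and has length about $\sqrt{d/T}$. They are correlated because they come from the same outcomes. Their inner product therefore has order $d/(T\|\beta\|)$, while the standard error has order $T^{-1/2}$.

Square-root weights remove the policy from the conditional mean of each summand of $\Sigma_a$. They leave a factor $\sqrt{\pi_t}$ in $H_a$, so the inner product survives. To remove it, an algorithm can respond slowly to its estimates, or it can use estimates that are uncorrelated with the analyst's.

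### 3.2 Asymptotic Bias and Regret

**Condition 1 (Gaussian Environment).** The contexts $X_t\sim N(0,I_d)$ and errors $\xi_t\sim N(0,1)$ are mutually independent.

**Condition 2 (Clipping).** The level $\varepsilon\in(0,1/2)$ is fixed.

**Condition 3 (Dimension).** Limits are along any sequence of pairs $(d,T)$ with $d\to\infty$ and $d^2/T\to0$. The algorithm and $z$ may depend on $(d,T)$.

Under these conditions every algorithm has $\mathcal R\ge c\sqrt{dT}$, and clipped Thompson sampling has $\mathcal R=O(\sqrt{dT})$ (Lemma 3). A sufficiently large multiple of $\sqrt d$ is a valid critical value under every algorithm (Lemma 2).

**Condition 4 (Learnable Signal).** The signal size $r$ satisfies $r\to0$ and $\mathcal R=o(Tr)$.

Condition 4 says that the algorithm collects nearly all the available gain when $\|\beta\|$ is about $r$. It implies $r\gg\sqrt{d/T}$. Put
$$\lambda=\frac{d}{r\sqrt T}.$$

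The bias also depends on the ratio $b=\tau/\|\beta\|$. Let $U\sim N(0,1)$ have density $\varphi$, and let $\pi_b(u)=\varepsilon+(1-2\varepsilon)\mathbf 1\{u>-b\}$. Define
$$p(b)=\mathbb E\,\pi_b(U),\qquad F(b)=\min_{y\in\mathbb R}\mathbb E\big[\pi_b(U)^{1-\gamma}(U-y)^2\big],$$
$$k(b)=\mathbb E\big[\pi_b(U)^{1-\gamma}U\big]=\{(1-\varepsilon)^{1-\gamma}-\varepsilon^{1-\gamma}\}\varphi(b).$$
Let $K_j(b)=\mathbb E[\pi_b(U)^j(1,U)^\top(1,U)]$. Let $\sigma_\gamma(b)^2$ be the sum of the upper-left entries of $K_{1-\gamma}^{-1}K_{1-2\gamma}K_{1-\gamma}^{-1}$ evaluated at $b$ and at $-b$. Finally, set
$$B_\gamma(b)=\frac{k(b)}{p(b)F(b)},\qquad \mu_\gamma(b)=\frac{B_\gamma(-b)-B_\gamma(b)}{\sigma_\gamma(b)}.$$
The function $k$ is even, and for $\gamma<1$ both $p$ and $F$ are strictly increasing. Hence $\mu_\gamma(b)$ has the sign of $b$ whenever $\gamma<1$.

**Theorem 1 (Bias without Weights under Every Algorithm).** *Let $\gamma=0$, fix $b$, and assume Conditions 1–4. Draw $\theta_0\sim N(0,I/(4d))$ and, independently, $\Delta\sim N(br\,\mathbf e,\,r^2I/d)$. Under the joint law of the parameter and the data,*
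$$\mathcal T=G+\mu_\gamma(b)\,\lambda+o_P(1+\lambda),\qquad G\xrightarrow{D}N(0,1).\tag{2}$$

Here $\mathbb P(\theta\in\Theta)\to1$, and $\|\beta\|/r\to1$ and $\tau/r\to b$ in probability. The shift in (2) does not depend on the algorithm. It is unchanged even if the algorithm stops looking at outcomes after a vanishing fraction of the rounds. Theorem 1 also holds with $\varepsilon=0$, that is, for unclipped algorithms and the usual regret.

**Theorem 2 (Bias with Weights).** *Let $\gamma\in[0,1]$, fix $b$, and assume Conditions 1–4. Suppose the algorithm is an index algorithm or clipped Thompson sampling. Then (2) holds along every sequence $\theta\in\Theta$ with $\|\beta\|=r$ and $\tau=br$.*

In both theorems the optimal policy is unique, and given $\theta$ the matrices $H_a$ concentrate in operator norm. For $\gamma<1$ and $b\ne0$, the estimated effect is nevertheless exaggerated by a multiple of $\lambda$ standard errors.

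**Theorem 3 (Regret Cost of a Short Interval).** *Assume Conditions 1–3 and let $z_\alpha\le z=o(\sqrt d)$.*

*(i) Suppose either that $\gamma=0$ and the algorithm is arbitrary, or that $\gamma<1$ and the algorithm is as in Theorem 2. If $z\mathcal R=o(d\sqrt T)$, then*
$$\inf_{\theta\in\Theta}\mathbb P_\theta(|\mathcal T|\le z)\to0 .$$

*(ii) If $\liminf z>z_\alpha$, then for each $\gamma$ some index algorithm makes the interval valid with $\mathcal R=O(d\sqrt T/z)$.*

*(iii) For $\gamma=0$ and $z=z_\alpha$, some algorithm with $\mathcal R=O(\rho_T)$ makes the interval valid if and only if $\rho_T/(d\sqrt T)\to\infty$.*

Clipped Thompson sampling satisfies the hypothesis of (i) for every $z=o(\sqrt d)$. So the projected interval of Zhang et al. (2021) has the right order of width for the algorithm they simulated.

Since $d$ may grow arbitrarily slowly, this also has a fixed-dimension consequence. For every sufficiently large fixed $d$, the non-projected interval after clipped Thompson sampling is not uniformly valid as $T\to\infty$, with or without square-root weights.

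### 3.3 Choice of Bandit Algorithm

Fix $\gamma>0$. The following algorithm explores in blocks $j=1,2,\dots$ of $2n_j$ rounds, where $n_j=2^j\lceil\sqrt{dT}\rceil$. It halts at round $T$.

1. Select action 1 with probability $\varepsilon$ in the first half of the block and $1-\varepsilon$ in the second half.
2. For each action $a$, compute ordinary least squares separately on the two halves. Let $\hat\theta_a^{\rm lo}$ come from the half in which $a$ had probability $\varepsilon$, and $\hat\theta_a^{\rm hi}$ from the other half. Set
$$\check\theta_a=\frac{(1-\varepsilon)^\gamma\,\hat\theta_a^{\rm hi}-\varepsilon^\gamma\,\hat\theta_a^{\rm lo}}{(1-\varepsilon)^\gamma-\varepsilon^\gamma},\qquad \check\Delta_j=\check\theta_1-\check\theta_0 .$$
If one of the four Gram matrices has an eigenvalue below $\varepsilon n_j/2$, call the block *bad* and set $\check\Delta_j=0$ instead.
3. If $\|\check\Delta_j\|\ge2^{-j}$, commit to $\pi_t(1,x)=\varepsilon+(1-2\varepsilon)\mathbf 1\{\tilde x^\top\check\Delta_j>0\}$ for all remaining rounds. Otherwise start the next block.

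The negative coefficient in step 2 makes $\check\theta_a$ uncorrelated with the block's weighted score while keeping it unbiased. This is impossible when $\gamma=0$, because an unbiased estimator has identity covariance with the unweighted score.

**Theorem 4 (Exact Non-Projected Regions at Minimax Regret).** *Let $\gamma\in(0,1]$, assume Conditions 1 and 2, and run the algorithm above.*

*(i) For all $d$, $T$ and $\theta$, condition on the contexts, actions and selection probabilities. If $H_0$ and $H_1$ are invertible, then $\hat\theta_0$ and $\hat\theta_1$ are independent and*
$$\hat\theta_a\sim N\big(\theta_a,\ H_a^{-1}\Sigma_aH_a^{-1}/T\big).$$

*(ii) Under Condition 3, $\mathcal R=O(\sqrt{dT})$.*

Thus the non-projected region for any subset of coefficients has exact conditional coverage. At the parameters of Theorem 2 we have $\sqrt T\,\widehat{\rm se}\to\sigma_\gamma(b)$ in probability, just as under Thompson sampling (Lemmas 2 and 3). On data from this same algorithm, the unweighted non-projected interval has worst-case coverage tending to zero, by Theorem 3(i).

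## 4 Related Work

Lattimore (2023) and Khamaru et al. (2025) prove that adaptive collection can inflate the error in one coordinate by order $\sqrt d$. Lin et al. (2023) study how this inflation depends on the degree of adaptivity. Those lower bounds apply to all estimators but use designs built for the purpose. Ours apply to least-squares intervals and hold under all low-regret algorithms, with i.i.d. contexts and bounded importance ratios.

Lai and Wei (1982) show that a stable design gives valid unweighted inference in fixed dimension. Recent work establishes stability or designs algorithms to achieve it (Khamaru and Zhang, 2024; Praharaj and Khamaru, 2025; Halder et al., 2026; Yan and Zhong, 2026), and Shen et al. (2026) study a directional version. Theorem 3 gives the dependence on $d$ that any such approach must pay in our model.

For multi-armed bandits, Wang, Chen and Lu (2026) characterize the bias of sample means, and Wang, Ye and Zhong (2026) study the trade-off between regret and instability. Simchi-Levi and Wang (2025) and arXiv:2612.06557 study regret against precision when the analysis may also be chosen. In our setting clipping already fixes the order of the standard error, and the analysis is given. Singhvi et al. (2026) and Manikantan and Bhattacharjee (2026) obtain high-dimensional limits for Bayes regret and design spectra in Gaussian bandits.

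Other estimators give scalar intervals without projection (Hadad et al., 2021; Bibaut et al., 2021; Lin et al., 2025; Leiner et al., 2026). Our lower bounds do not apply to them.

Three ideas come from elsewhere. Averaging frequentist coverage over a prior, so that the adaptive design drops out, follows Woodroofe (1989). The inner product in (1) resembles the many-covariates bias of Cattaneo, Jansson and Ma (2019). Separating Gaussian data into independent parts for selection and inference is the idea behind Rasines and Young (2023) and data fission (Leiner et al., 2025). Ordinary sample splitting would also give exact intervals, but it changes the analysis. In Theorem 4 the existing weights supply the split, and the analyst uses every observation.

## 5 Numerical Results

We evaluate the limit (2) at $\varepsilon=0.05$ and $b=1$. These are values of the formula and not simulations. We obtain $\mu_0(1)\approx1.68$ and $\mu_{1/2}(1)\approx0.46$, so square-root weights remove about 72% of the shift. The limiting coverage of the nominal 90% non-projected interval after clipped Thompson sampling is as follows.

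| $\lambda$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| No weights | 0.78 | 0.49 | 0.04 | 0.00 |
| Square-root weights | 0.89 | 0.86 | 0.76 | 0.42 |

By symmetry $\mu_\gamma(0)=0$, so this shift is absent when the average treatment effect is zero.

## 6 Discussion

**Immediate questions.** We determine the order of the trade-off but not its constant. Formula (2) requires $r\gg\sqrt{d/T}$, so subtracting an estimate of the shift would not by itself give uniform validity. Our negative results concern the scalar $\tau$. They do not settle the coverage, after Thompson sampling, of the non-projected ellipsoid for the whole vector $\Delta$.

**Other models.** We use two actions, Gaussian contexts and Gaussian errors of known variance. The proof of Theorem 4(i) works for any context distribution but needs Gaussian errors. An asymptotic version for general M-estimators is plausible and is not proved here.

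**Planning an experiment.** In this model, a commitment to report ordinary least-squares intervals costs a factor of at least order $\sqrt d$ in worst-case regret. A commitment to report square-root weighted intervals costs at most a constant factor, provided the algorithm is chosen with that analysis in mind.

## Appendix A: Proofs

### A.1 Definitions

Constants $C,c>0$ depend only on $\varepsilon$, $\gamma$ and $b$. Matrix norms are operator norms unless marked otherwise. The symbols $\mathbb E_x$ and $\mathbb P_x$ average over a fresh context with the history held fixed. The lemmas are in Section A.6.

Let $S_{a,t}=\sum_{s\le t:A_s=a}\tilde X_s\xi_s$, so that
$$m_{a,t}-\theta_a=(I+V_{a,t})^{-1}(S_{a,t}-\theta_a).\tag{3}$$
For $t\ge1$, let $\mathcal E_t$ be the event that $(\varepsilon t/2)I\preceq V_{a,t}\preceq2tI$ for both actions. Let $\mathcal E_0$ be empty.

Given a nonrandom clipped policy $\bar\pi$, which may depend on $(\theta,d,T)$, define
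$$D=\frac1T\sum_{t=1}^T\big\{\mathbb E_x(\pi_t(1,x)-\bar\pi(1,x))^2\big\}^{1/2},$$
$$\bar H_a=\mathbb E_x[\bar\pi(a,x)^{1-\gamma}\tilde x\tilde x^\top],\qquad \bar\Sigma_a=\mathbb E_x[\bar\pi(a,x)^{1-2\gamma}\tilde x\tilde x^\top].$$
Put $v_a=\bar H_a^{-1}\mathbf e$ and $\bar\sigma^2=\sum_av_a^\top\bar\Sigma_av_a$. The eigenvalues of $\bar H_a$ and $\bar\Sigma_a$ lie in $[\varepsilon,1/\varepsilon]$.

In Sections A.2 and A.3 we take $\bar\pi=\pi^*$. Suppose $\beta\neq0$ and $\tau=b\|\beta\|$. Put $\mathbf u=(0,\beta/\|\beta\|)$ and $U=\mathbf u^\top\tilde x$. Write $y^\parallel$ for the projection of $y$ on the plane spanned by $\mathbf e$ and $\mathbf u$, and put $y^\perp=y-y^\parallel$.

We have $\pi^*(1,x)=\pi_b(U)$, and $U$ is independent of $\tilde x^\perp$. So $\bar H_1$ acts as $K_{1-\gamma}(b)$ on the plane and as $\omega I$ on its complement, where $\omega=\mathbb E\pi_b(U)^{1-\gamma}$. Since $\det K_{1-\gamma}(b)=\omega F(b)$,
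$$v_1^\perp=0,\qquad \mathbf u^\top v_1=-\frac{k(b)}{\omega F(b)}.\tag{4}$$
For action 0, replace $(b,\mathbf u)$ by $(-b,-\mathbf u)$. In particular, $\bar\sigma=\sigma_\gamma(b)$.

### A.2 Proof of Theorem 1

Through (7) below we use only $r\to0$ and $Tr^2/d\to\infty$ from Condition 4.

Let $\theta^\circ$ and $P$ be the mean and precision matrix of the prior on $(\theta_0,\theta_1)$. Then $\|P\|\le Cd/r^2=o(T)$. Put $V=\operatorname{diag}(V_{0,T},V_{1,T})$ and $\mathbf c=(-\mathbf e,\mathbf e)$, so that $\widehat{\rm se}^2=\mathbf c^\top V^{-1}\mathbf c$. We work on $\mathcal E_T$, whose probability tends to one.

The selection probabilities enter the likelihood through factors free of $\theta$. Under any algorithm, the posterior is therefore $N(m,(V+P)^{-1})$, where $(V+P)m=V\hat\theta+P\theta^\circ$. Equivalently, $\hat\theta-m=V^{-1}P(m-\theta^\circ)$. Hence
$$\mathcal T=G+M,\qquad G=\frac{\mathbf c^\top(m-\theta)}{\widehat{\rm se}},\qquad M=\frac{\mathbf c^\top V^{-1}P(m-\theta^\circ)}{\widehat{\rm se}}.\tag{5}$$
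Here $M$ is a function of the data. Given the data, $G$ is centered normal with variance
$$\frac{\mathbf c^\top(V+P)^{-1}\mathbf c}{\mathbf c^\top V^{-1}\mathbf c}=1-o(1).$$

Differentiating the log prior density gives
$$P(\theta-\theta^\circ)=(4d\theta_0-g,\ g),\qquad g=\frac d{r^2}(\Delta-br\,\mathbf e)=\frac dr\{\mathbf u+o_P(1)\}.$$
We have $\|4d\theta_0\|=o_P(d/r)$ because $r\to0$. The posterior covariance gives $\|m-\theta\|=O_P(\sqrt{d/T})$, so $\|P(m-\theta)\|=o_P(d/r)$. Thus
$$P(m-\theta^\circ)=\frac dr\{(-\mathbf u,\mathbf u)+o_P(1)\}.$$

Apply Lemma 2 conditionally on $\theta$. It gives $\|TV_{a,T}^{-1}-\bar H_a^{-1}\|\le CD+o_P(1)$. Now use (4), where $\omega=p(b)$ because $\gamma=0$, together with $\tau/\|\beta\|\to b$ in probability. This yields
$$T\,\mathbf c^\top V^{-1}(-\mathbf u,\mathbf u)=B_0(-b)-B_0(b)+O(D)+o_P(1).$$
Likewise $\sqrt T\,\widehat{\rm se}=\sigma_0(b)+O(D)+o_P(1)$, and this quantity is bounded below on $\mathcal E_T$. Therefore
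$$M=\lambda\{\mu_0(b)+O(D)+o_P(1)\}.\tag{6}$$
With probability tending to one, $\theta\in\Theta$ and $\|\beta\|\ge r/2$. Since $D\le1$, Lemma 3(ii) gives
$$\mathbb ED\le C\{\mathcal R/(Tr)\}^{1/4}+o(1).\tag{7}$$
Under Condition 4 the right side vanishes, and (5) and (6) prove (2).

When $\varepsilon=0$, Lemma 3(i)–(ii) and the bound on $\|H_a-\bar H_a\|$ for $\gamma=0$ hold with the same proofs. The block form in Section A.1 bounds the eigenvalues of $\bar H_a$ away from zero. Since $D=o_P(1)$, we have $cTI\preceq V\preceq2TI$ with probability tending to one. This event replaces $\mathcal E_T$ above. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Main Argument

Lemma 3(ii) gives $\mathbb ED\to0$, so all of Lemma 2 applies. Consider action 1, and write $H$, $Z$, $v$ for $H_1$, $Z_1$, $v_1$. Put $y=\hat\theta_1-\theta_1$ and $\eta=\sqrt{d/T}/r$. Then $\eta\to0$ and $\lambda=\eta\sqrt d$. Define
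$$\bar\delta=\frac1T\sum_{t=1}^{T-1}\frac1{rt}\left(\frac{S_{1,t}^\perp}{p(b)}-\frac{S_{0,t}^\perp}{p(-b)}\right).$$
Lemma 1(i) gives $\|\bar\delta\|=O_P(\eta)$.

For $w=w_0\mathbf e+w_1\mathbf u$ with fixed coefficients, let
$$\ell(U)=w_0+w_1U,\qquad \kappa(w)=\mathbb E\big[\pi_b(U)^{1-\gamma}\{U\ell(U)-w_1\}\big].$$
Sections A.3.2 and A.3.3 prove, respectively,
$$\|(Hw)^\perp-\kappa(w)\bar\delta\|=o_P(\eta+d^{-1/2}),\tag{8}$$
$$\langle\bar\delta,Z^\perp\rangle=\frac{d}{Tr}\left\{\frac{\omega}{p(b)}+o_P(1)\right\}.\tag{9}$$

Assume these two results. By Lemma 2, $\|y\|=O_P(\sqrt{d/T})$ and $y^\perp=Z^\perp/\omega+o_P(\sqrt{d/T})$. For $w\in\{\mathbf e,\mathbf u\}$, the equation $Hy=Z$ and (8) give
$$w^\top Hy^\parallel=w^\top Z-\langle(Hw)^\perp,y^\perp\rangle=O_P\big((1+\lambda)/\sqrt T\big).$$
Since $H\succeq(\varepsilon/2)I$ on $\mathcal E_T$, it follows that $\|y^\parallel\|=O_P((1+\lambda)/\sqrt T)$.

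Split the last term of (1) into its two components. The component in the plane is $o_P(1)\|y^\parallel\|$. The other is $\langle(Hv)^\perp,y^\perp\rangle$, because $(\bar H_1v)^\perp=0$. Hence
$$\mathbf e^\top y=v^\top Z-\frac{\kappa(v)}{\omega}\langle\bar\delta,Z^\perp\rangle+o_P\big((1+\lambda)/\sqrt T\big).$$
For $w=v$ we have $\mathbb E[\pi_b(U)^{1-\gamma}U\ell(U)]=\mathbf u^\top\bar H_1v=0$. So (4) gives $\kappa(v)=k(b)/F(b)$. By (9),
$$\sqrt T\,\mathbf e^\top(\hat\theta_1-\theta_1)=\sqrt T\,v_1^\top Z_1-B_\gamma(b)\lambda+o_P(1+\lambda).$$
Exchanging the action labels gives the same expansion for action 0 with $B_\gamma(-b)$. Subtracting the two and applying Lemma 2 proves (2). ∎

#### A.3.2 Proof of (8)

**Step 1: reduction to a function of the index.** For an index algorithm, let $f_t(x)=\pi_{t+1}(1,x)^{1-\gamma}$. For Thompson sampling, let
$$f_t(x)=\psi(\tilde x^\top\hat\Delta_t/\bar s_t),\qquad \psi=(\operatorname{clip}\Phi)^{1-\gamma},\qquad \bar s_t^2=\operatorname{tr}Q_t .$$
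Put $\Gamma_t=\mathbb E_x[f_t(x)\ell(U)\tilde x^\perp]$ and $\kappa_t=\mathbb E_x[f_t(x)\{U\ell(U)-w_1\}]$. We claim that
$$(Hw)^\perp=\frac1T\sum_{t=0}^{T-1}\Gamma_t+o_P(d^{-1/2}),\qquad \frac1T\sum_{t=0}^{T-1}|\kappa_t-\kappa(w)|=o_P(1).\tag{10}$$

For an index algorithm, the first claim follows from Lemma 1(ii), since $\sqrt{d/T}=o(d^{-1/2})$. The second average is at most $CD$.

For Thompson sampling we must also bound the effect of replacing $s_t(x)$ by $\bar s_t$. Take $J_t$ and $N_t$ from Lemma 3(iii). Outside $N_t$, both $f_t$ and $\pi_{t+1}(1,\cdot)^{1-\gamma}$ equal $\pi_b(U)^{1-\gamma}$. For any $q>0$ we have $\mathbb P_x(|\tilde x^\top\Delta|\le qr)\le q$. Markov's inequality for $J_t$ then gives
$$\frac1T\sum_t\mathbb E\,\mathbb P_x(N_t)\le q+C\eta/q+Cd/T .$$
Taking $q=\sqrt\eta$ shows that this average vanishes. This proves the second claim in (10).

The function $\psi$ is bounded, Lipschitz, and constant on each side of a bounded interval. So $|\psi(\rho u)-\psi(u)|\le C|\rho-1|\le C|\rho^2-1|$ for all $\rho>0$ and $u\in\mathbb R$. On $\mathcal E_t$ the condition number of $Q_t$ is bounded, and hence
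$$\mathbb E_x\big(s_t(x)^2/\bar s_t^2-1\big)^2\le2\|Q_t\|_F^2/(\operatorname{tr}Q_t)^2\le C/d .$$
Test against a unit vector and apply Hölder's inequality with exponents $2,4,8,8$. On $\mathcal E_t$, the replacement changes $\Gamma_t$ by at most $Cd^{-1/2}\mathbb P_x(N_t)^{1/4}$ in norm. Off $\mathcal E_t$ it changes $\Gamma_t$ by at most $C$. The average change is $o_P(d^{-1/2})+O_P(d/T)=o_P(d^{-1/2})$. This proves the first claim.

**Step 2: an identity.** Put $c_t=\mathbf u^\top\hat\Delta_t/r$ and $\delta_t=\hat\Delta_t^\perp/r$. Then $f_t(x)=h(c_tU+\delta_t^\top\tilde x^\perp)$ for a bounded function $h$. If $h$ is smooth with bounded derivative, Gaussian integration by parts gives
$$\Gamma_t=\delta_t\,\mathbb E_x[h'\ell],\qquad \kappa_t=c_t\,\mathbb E_x[h'\ell].$$
Hence
$$c_t\Gamma_t=\kappa_t\delta_t .\tag{11}$$
Approximation in $L^2$ extends (11) to all bounded measurable $h$.

**Step 3: early rounds.** We always have $\|\Gamma_t\|\le C$ and $|\kappa_t|\le C$. If $\|\hat\Delta_t-\Delta\|\le r/2$, then $c_t\ge1/2$. Since $\Delta^\perp=0$, (11) gives
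$$\|\Gamma_t\|\le C\min\{1,\|\hat\Delta_t-\Delta\|/r\}.$$
Fix $\nu\in(0,1)$. By Lemma 1, the rounds $t\le\nu T$ contribute expected norm at most $C\sqrt\nu\,\eta+Cd/T$ to $T^{-1}\sum_t\Gamma_t$. They contribute at most $C\sqrt\nu\,\eta$ to $\bar\delta$.

**Step 4: later rounds.** Let $\bar V_a=\mathbb E_x[\pi^*(a,x)\tilde x\tilde x^\top]$. Uniformly over $\nu T<t\le T$, Lemma 1 and the bound (12) below give
$$\|V_{a,t}/t-\bar V_a\|\le CD/\nu+o_P(1)=o_P(1),\qquad \|S_{a,t}\|=O_P(\sqrt{dT}).$$
So (3) yields $m_{a,t}-\theta_a=\bar V_a^{-1}S_{a,t}/t+o_P(\sqrt{d/T})$, uniformly in these rounds. On the complement of the plane, $\bar V_1$ and $\bar V_0$ act as $p(b)I$ and $p(-b)I$. Thus, uniformly, $c_t=1+o_P(1)$, $\|\delta_t\|=O_P(\eta)$, and
$$\delta_t=\frac1{rt}\left(\frac{S_{1,t}^\perp}{p(b)}-\frac{S_{0,t}^\perp}{p(-b)}\right)+o_P(\eta).$$
By (10) and (11), the contributions of these rounds to $T^{-1}\sum_t\Gamma_t$ and to $\kappa(w)\bar\delta$ differ by $o_P(\eta)$. Letting $\nu\downarrow0$ proves (8). ∎

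#### A.3.3 Proof of (9)

Fix $a$. Put $\chi_s=\mathbf 1_{A_s=a}\tilde X_s^\perp\xi_s$ and $\zeta_s=W_s\mathbf 1_{A_s=1}\tilde X_s^\perp\xi_s$. Both are martingale differences with conditional covariance at most $CI$. We have
$$\langle S_{a,t}^\perp,TZ^\perp\rangle=\sum_{s\le t}\langle\chi_s,\zeta_s\rangle+\sum_{s\le T}\langle S^\perp_{a,(s-1)\wedge t},\zeta_s\rangle+\sum_{s\le t}\Big\langle\chi_s,\sum_{j<s}\zeta_j\Big\rangle .$$
The last two sums are martingales, each with second moment at most $CdtT$.

The first sum vanishes for $a=0$. For $a=1$ it equals $\sum_{s\le t}W_s\mathbf 1_{A_s=1}\xi_s^2\|\tilde X_s^\perp\|^2$. Replacing $\|\tilde X_s^\perp\|^2$ by $d$ costs at most $C\sqrt d$ per term in $L^1$. The variable $W_s\mathbf 1_{A_s=1}\xi_s^2$ has bounded second moment and conditional mean $\mathbb E_x\pi_s(1,x)^{1-\gamma}$. Therefore
$$\mathbb E\left|\frac1t\langle S_{a,t}^\perp,TZ^\perp\rangle-d\omega\mathbf 1_{a=1}\right|\le C\sqrt{\frac{dT}t}+\frac{Cd}{\sqrt t}+Cd\min\left\{1,\frac{T\,\mathbb ED}t\right\}.$$
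The average of the right side over $1\le t<T$ is $o(d)$. Substituting into the definition of $\bar\delta$ gives (9). ∎

### A.4 Proof of Theorem 3

**Part (i).** Take $b=1$ and choose $r$ with $\mathcal R/T\ll r\ll d/(z\sqrt T)$. Then Condition 4 holds and $\lambda/z\to\infty$. In the first case apply Theorem 1. In the second apply Theorem 2 with $\theta_0=0$. Since $\mu_\gamma(1)>0$, we get $\mathcal T/z\to\infty$ in probability. The prior in Theorem 1 gives $\Theta$ probability tending to one, so the infimum of the coverage over $\Theta$ vanishes in both cases.

**Part (ii).** Let $h=Ld/\sqrt T$, where $L\sqrt d\to\infty$. Use
$$\pi_{t+1}(1,x)=\operatorname{clip}\big(1/2+\tilde x^\top\hat\Delta_t/h\big).$$
This equals $\pi^*(1,x)$ unless $|\tilde x^\top\Delta|\le h+|\tilde x^\top(\hat\Delta_t-\Delta)|$. By Lemma 1(iii),
$$\mathcal R\le Th+C\sqrt{dT}+Cd=O(Ld\sqrt T).$$

Let $\bar\pi$ be the same rule with $\Delta$ in place of $\hat\Delta_t$. Clipping is 1-Lipschitz, so Lemma 1(iii) also gives
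$$\mathbb ED\le \frac C{L\sqrt d}+\frac{Cd}T\to0 .$$
Combine (1), Lemma 2 and Markov's inequality. For each $q>0$ there is a constant $C_q$, independent of $L$, such that along any sequence in $\Theta$,
$$|\mathcal T-G|\le C_q/L+o_P(1)$$
on an event of probability at least $1-q-o(1)$. Here $G\xrightarrow{D}N(0,1)$.

Choose $z'$ with $z_\alpha<z'<\liminf z$. Choose $q$ with $2\Phi(z')-1-q\ge1-\alpha$. Put $L=L_0/z$, with a constant $L_0$ so large that $\liminf z(1-C_q/L_0)>z'$. Then $L\sqrt d\to\infty$, the interval is valid, and $\mathcal R=O(d\sqrt T/z)$.

**Part (iii).** If $L=\rho_T/(d\sqrt T)\to\infty$, the algorithm of part (ii) gives $\mathcal T\xrightarrow{D}N(0,1)$ along every sequence in $\Theta$.

Conversely, suppose $\mathcal R=O(d\sqrt T)$ along a subsequence. Use the prior of Theorem 1 with $b=1$ and $r=Ld/\sqrt T$, for a large constant $L$. Then $\lambda=1/L$. By (6) and (7), $M\ge\mu_0(1)/(2L)$ with probability at least $1/2$ eventually.

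The probability that $N(u,1)$ lies in $[-z_\alpha,z_\alpha]$ is strictly decreasing in $|u|$. By (5), the coverage averaged over the prior is therefore at most
$$\tfrac12(1-\alpha)+\tfrac12\,\mathbb P\big(|N(\mu_0(1)/(2L),1)|\le z_\alpha\big)+o(1).$$
Its limit is below $1-\alpha$. Since $\mathbb P(\theta\in\Theta)\to1$, the interval is not valid. ∎

### A.5 Proof of Theorem 4

**Part (i).** Construct the experiment from the contexts, independent uniform variables for drawing actions, and two independent sequences of errors. Use the first sequence while exploring and the second after committing. Define the exploration data for all rounds as though the algorithm never committed, and define $\check\Delta_j$ for every complete block. The actual experiment uses these data until it commits. This construction has the correct law.

Condition on the contexts and the uniform variables. The exploration designs are then fixed. In a complete block, the weighted score of action $a$ is
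$$\varepsilon^{-\gamma}S^{\rm lo}+(1-\varepsilon)^{-\gamma}S^{\rm hi},$$
where $S^{\rm lo}$ and $S^{\rm hi}$ are the unweighted scores from the two halves. The halves are independent. In a block that is not bad,
$$\operatorname{Cov}(\hat\theta_a^{\rm lo},S^{\rm lo})=\operatorname{Cov}(\hat\theta_a^{\rm hi},S^{\rm hi})=I .$$
So the covariance of $\check\theta_a$ with the weighted score is a multiple of
$$(1-\varepsilon)^\gamma(1-\varepsilon)^{-\gamma}I-\varepsilon^\gamma\varepsilon^{-\gamma}I=0 .$$
In a bad block $\check\Delta_j$ is constant. Different blocks and different actions use different errors. All these variables are jointly Gaussian, so the family $(\check\Delta_j)_j$ is independent of the family of weighted block scores. This includes the score of a final incomplete block.

Let $\mathcal G$ be generated by the contexts, the uniform variables and all $\check\Delta_j$. The commitment time and all actual actions and selection probabilities are $\mathcal G$-measurable. Given $\mathcal G$, the weighted block scores keep their independent centered normal laws, and the errors after commitment are independent standard normals.

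Thus, given $\mathcal G$, the vectors $Z_0$ and $Z_1$ are independent with $Z_a\sim N(0,\Sigma_a/T)$. This law and the matrices $H_a$ depend only on the contexts, actions and selection probabilities. Since $\hat\theta_a-\theta_a=H_a^{-1}Z_a$, part (i) follows.

**Part (ii).** Put $\rho=\|\Delta\|\le2$. Let $e_j=\|\check\Delta_j-\Delta\|$ if block $j$ is not bad, and $e_j=0$ otherwise. By Lemma 1(iii), block $j$ is bad with probability at most $Ce^{-cn_j}$. Given a design that is not bad, $\check\Delta_j-\Delta$ is centered normal with covariance at most $(C/n_j)I$. Hence
$$\mathbb Ee_j^4\le C(d/n_j)^2 .$$
All sums below run over $j$ with $n_j\le T$, so $2^j\le\sqrt{T/d}$.

*Exploration.* The first block costs $O(\sqrt{dT})$. Block $j+1$ costs at most $4n_j\rho$ if it is reached.

- If $2^{-j}>\rho/2$, this is at most $C\sqrt{dT}\,2^j\rho$. These terms sum to $O(\sqrt{dT})$.
- Otherwise, block $j+1$ is reached only if block $j$ is bad or $e_j\ge\rho/2$. By Markov's inequality its expected cost is at most $Cn_je^{-cn_j}+8n_j\mathbb Ee_j\le C\sqrt{dn_j}$. These terms also sum to $O(\sqrt{dT})$.

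*Commitment.* By Lemma 4, committing after block $j$ costs at most $CTe_j^2/\max\{\rho,2^{-j}\}$.

- If $2^{-j}\le2\rho$, the expected cost is at most $C\sqrt{dT}\,2^{-j}/\rho$. These terms sum to $O(\sqrt{dT})$.
- Otherwise, commitment forces $e_j\ge2^{-j-1}$. The expected cost is then at most $CT2^{3j}\mathbb Ee_j^4\le C2^jd$. These terms also sum to $O(\sqrt{dT})$. ∎

### A.6 Auxiliary Lemmas

The bounds in this section are uniform over algorithms and over $\theta\in\Theta$.

**Lemma 1.** *Let $w_s$ be a function of $(\mathcal H_{s-1},X_s,A_s)$ with $|w_s|\le C$.*

*(i) $\mathbb E\max_{j\le t}\|\sum_{s\le j}w_s\tilde X_s\xi_s\|^2\le Cdt$.*

*(ii) Let $M_j=\sum_{s\le j}\{w_s\tilde X_s\tilde X_s^\top-\mathbb E[w_s\tilde X_s\tilde X_s^\top\mid\mathcal H_{s-1}]\}$. For $u\ge0$, with probability at least $1-2e^{-u}$,*
$$\max_{j\le t}\|M_j\|\le C\{\sqrt{t(d+u)}+d+u\}.$$

*(iii) For $t\ge Cd$, $\mathbb P(\mathcal E_t^c)\le4e^{-ct}$. Hence $\sum_t\mathbb P(\mathcal E_t^c)\le Cd$. Also $\mathbb E[\|\hat\Delta_t-\Delta\|^2\mathbf 1_{\mathcal E_t}]\le Cd/t$ for $t\ge1$.*

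*Proof.* Part (i) follows from orthogonality of martingale increments and Doob's inequality.

For (ii), fix a unit vector $v$. The increments of $v^\top M_jv$ are conditionally centered and sub-exponential with bounded norm. So $\exp(qv^\top M_jv-Cq^2j)$ is a supermartingale for $|q|\le c$. Ville's inequality gives $\max_{j\le t}|v^\top M_jv|\le C(\sqrt{tu}+u)$ with probability at least $1-2e^{-u}$. Take a union bound over a $1/4$-net of the sphere with at most $9^{d+1}$ points.

For (iii), each increment of $V_{a,t}$ has conditional mean between $\varepsilon I$ and $I$. Apply (ii) with $u=ct$. The last bound follows from (3) and (i). ∎

**Lemma 2.** *We have $\|\hat\theta_a-\theta_a\|=O_P(\sqrt{d/T})$, $\mathcal T=O_P(\sqrt d)$, and*
$$\|H_a-\bar H_a\|+\|\Sigma_a-\bar\Sigma_a\|\le CD+O_P(\sqrt{d/T}).$$
*If $D=o_P(1)$, then $\sqrt T\,\widehat{\rm se}=\bar\sigma+o_P(1)$ and*
$$G:=\sqrt T\,(v_1^\top Z_1-v_0^\top Z_0)/\bar\sigma\xrightarrow{D}N(0,1).$$

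*Proof.* Since $W_t\ge1$, both $H_a$ and $\Sigma_a$ dominate $(\varepsilon/2)I$ on $\mathcal E_T$. The Cauchy–Schwarz inequality gives $\mathcal T^2\le T\sum_aZ_a^\top\Sigma_a^{-1}Z_a$. The first two bounds now follow from Lemma 1(i).

For unit vectors $v$ we have $\mathbb E_x(v^\top\tilde x)^4\le3$. Hence, for any function $f$,
$$\|\mathbb E_x[f(x)\tilde x\tilde x^\top]\|\le(3\,\mathbb E_xf^2)^{1/2}.\tag{12}$$
Powers are Lipschitz on $[\varepsilon,1-\varepsilon]$, so (12) and Lemma 1(ii) give the matrix bound. The statement about $\widehat{\rm se}$ follows.

Finally, $G$ is a sum of martingale differences whose conditional variances sum to $1+O(D)$ and whose fourth moments sum to $O(1/T)$. When $D=o_P(1)$, these are the variance and Lyapunov conditions of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). ∎

**Lemma 3.**

*(i) Every algorithm has $\mathcal R\ge c\sqrt{dT}$ eventually.*

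*(ii) If $\bar\pi=\pi^*$ and $\beta\ne0$, then $\mathbb ED\le C\{\operatorname{Reg}(\theta)/(T\|\beta\|)\}^{1/4}$.*

*(iii) Under clipped Thompson sampling, let $\bar s_t^2=\operatorname{tr}Q_t$ and*
$$J_t(x)=|\tilde x^\top(\hat\Delta_t-\Delta)|+\Phi^{-1}(1-\varepsilon)\{s_t(x)+\bar s_t\},\qquad N_t=\{x:|\tilde x^\top\Delta|\le J_t(x)\}.$$
*Outside $N_t$ we have $\pi_{t+1}=\pi^*$, and this remains true if $s_t(x)$ is replaced by $\bar s_t$. Moreover $\mathbb E[\mathbf 1_{\mathcal E_t}\mathbb E_xJ_t]\le C\sqrt{d/t}$ and $\mathcal R=O(\sqrt{dT})$.*

*Proof.* For (i), take $\theta_0=0$ and $\Delta\sim N(0,q^2I)$ with $q^2=1/(16T)$. The posterior mean $\bar\Delta_t$ satisfies
$$\mathbb E\|\bar\Delta_t\|^2=\mathbb E\operatorname{tr}\{q^2I-(V_{1,t}+q^{-2}I)^{-1}\}\le q^4\,\mathbb E\operatorname{tr}V_{1,t}\le q^2(d+1)/16 .$$
Since $|\pi_t-1/2|\le1/2-\varepsilon$, the Bayes regret in round $t$ is at least
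$$(1/2-\varepsilon)\big\{\mathbb E|\tilde X_t^\top\Delta|-\mathbb E|\tilde X_t^\top\bar\Delta_{t-1}|\big\}\ge(1/2-\varepsilon)(1/2-1/4)\,q\sqrt{d+1}$$
for large $d$. Summing over $t$ gives $c\sqrt{dT}$. Parameters outside $\Theta$ contribute at most $T\,\mathbb E\|\Delta\|^2=O(d)$, which is negligible.

For (ii), we have $\mathbb P_x(|\tilde x^\top\Delta|\le q\|\beta\|)\le q$ for every $q>0$. Hence
$$(\mathbb ED)^2\le\frac1T\sum_t\mathbb E|\pi_t(1,X_t)-\pi^*(1,X_t)|\le q+\frac{\operatorname{Reg}(\theta)}{Tq\|\beta\|}.$$
Optimize over $q$.

For (iii), take $x\notin N_t$. Then $\tilde x^\top\hat\Delta_t$ has the sign of $\tilde x^\top\Delta$, and its absolute value exceeds $\Phi^{-1}(1-\varepsilon)\max\{s_t(x),\bar s_t\}$. So both probabilities are clipped to $\pi^*(1,x)$. On $\mathcal E_t$ we have $\mathbb E_xs_t^2=\bar s_t^2\le Cd/t$, and Lemma 1(iii) gives the bound on $J_t$. The regret is therefore at most $\sum_tC\sqrt{d/t}+2\sum_t\mathbb P(\mathcal E_t^c)=O(\sqrt{dT})$. ∎

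**Lemma 4.** *Let $d\ge2$, and let $\Delta,\Delta'\in\mathbb R^{d+1}$ not both be zero. Let $N$ be the set of contexts on which exactly one of $\tilde x^\top\Delta$ and $\tilde x^\top\Delta'$ is positive. Then*
$$\mathbb E_x\big[|\tilde x^\top\Delta|\,\mathbf 1_N\big]\le\frac{C\|\Delta'-\Delta\|^2}{\max\{\|\Delta\|,\|\Delta'\|\}}.$$

*Proof.* After a rotation only two context coordinates matter, so we may take $\tilde x\in\mathbb R^3$. On $N$, both $|\tilde x^\top\Delta|$ and $|\tilde x^\top\Delta'|$ are at most $\|\Delta'-\Delta\|\,\|\tilde x\|$. Thus $\tilde x/\|\tilde x\|$ lies in a band $\{y:|w^\top y|\le h\}$ of the unit sphere, where $w$ is a unit vector and
$$h=\|\Delta'-\Delta\|/\max\{\|\Delta\|,\|\Delta'\|\}.$$
This band has area at most $Ch$.

The map $x\mapsto\tilde x/\|\tilde x\|$ has Jacobian $\|\tilde x\|^{-3}$. It therefore sends the measure $\|\tilde x\|\,d\mathbb P_x$ to a measure on the hemisphere with density proportional to $\|\tilde x\|^4e^{-\|x\|^2/2}$, which is bounded. Hence $\mathbb E_x[\|\tilde x\|\mathbf 1_N]\le Ch$. Multiplying by $\|\Delta'-\Delta\|$ completes the proof. ∎
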